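# Informed Manipulators in Additively Separable and Fractional Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-obviously manipulable (NOM) and risk-averse truthful (RAT) mechanisms are designed for agents who know nothing about the declarations of the others. We determine how much social welfare these notions cost when an agent knows $k$ of the other declarations and does not know the remaining $m=n-1-k$.

We first consider deterministic mechanisms with unrestricted running time and scores in $[-1,1]$. For all $k\ge2$ and $m\ge3$, the best approximation ratio in Additively Separable Hedonic Games is $1+\Theta(k^2/(nm))$ under NOM and $1+\Theta(k/m^2)$ under RAT. In Fractional Hedonic Games it is $1+\Theta(\min\{k,\sqrt m\}/m)$ and $1+\Theta(1/m)$, respectively. For $n\ge4$, a finite ratio is compatible with NOM exactly when $m\ge3$, and it can then be achieved in polynomial time.

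We then turn to additively separable games with scores in $\{-1,0,1\}$. Here the best ratio of a deterministic NOM mechanism is $\Theta(n/m)$ whenever $m\ge\max\{16,\sqrt n\}$. Finally, we prove that the best ratio of a randomized strategyproof mechanism for these scores is $\Theta(n)$. The previous lower bound was $2-\varepsilon$.

## 1 Introduction

In a *Hedonic Game* (Drèze and Greenberg, 1980), a set of agents is partitioned into coalitions, and each agent cares only about the members of her own coalition. In *Additively Separable Hedonic Games* (ASHGs) and *Fractional Hedonic Games* (FHGs) (Bogomolnaia and Jackson, 2002; Aziz et al., 2019), she gives a score to every other agent and evaluates a coalition by the sum or the average of its scores. A designer who wants high social welfare must first elicit these scores.

*Strategyproofness* (SP) makes this task very costly. Flammini et al. (2021) showed that, with scores in $[-1,1]$, no SP mechanism has a bounded approximation ratio. For ASHGs with *duplex* scores, namely $\{-1,0,1\}$, they proved a linear lower bound for deterministic mechanisms. Their lower bound for randomized mechanisms was only $2-\varepsilon$, which left open whether randomization allows a constant ratio.

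These results motivated weaker requirements. A mechanism is *non-obviously manipulable* (Troyan and Morrill, 2020) if no misreport improves an agent's best case or worst case. It is *risk-averse truthful* (Bu et al., 2023) if every misreport that can help can also hurt. Flammini et al. (2025) introduced NOM to hedonic games, and Fomenko and Varricchio (2026) studied it in group activity selection.

The work closest to ours is that of Ferraioli et al. (2025). They proved that every optimal mechanism for ASHGs and FHGs is NOM when scores are arbitrary, and that RAT excludes a bounded ratio already with two agents. They asked what happens under partial contingent reasoning, and under other ways of aggregating the possible outcomes.

The first of these questions matters because agents who form teams usually know the opinions of some of their peers. NOM and RAT offer no guarantee against such agents. Hartman et al. (2025) addressed this issue through the *RAT-degree*, which counts how many declarations an agent must know in order to manipulate safely. We use the same information model for both RAT and NOM. Related notions have been studied in voting (Conitzer et al., 2011; Ikeda, 2026). In combinatorial auctions with unbounded bids, Eliaz and Gonen (2026) showed that one unknown bidder already allows essentially the best polynomial-time ratio. In hedonic games with bounded scores, we find instead a quantitative trade-off between knowledge and welfare.

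**Our Contribution.** We call a mechanism $k$-NOM, or $k$-RAT, if the corresponding condition holds for an agent who knows any $k$ of the other declarations. Throughout, $m=n-1-k$ is the number of declarations she does not know. The case $k=0$ gives the usual notions, and $m=0$ gives strategyproofness.

**Theorem 1.** *Let scores lie in $[-1,1]$, and let $k\ge2$ and $m\ge3$. The infimum of the approximation ratios of deterministic mechanisms, with no restriction on running time, is as follows. All hidden constants are absolute.*

| | $k$-NOM | $k$-RAT |
|---|---|---|
| ASHGs | $1+\Theta\left(\dfrac{k^2}{nm}\right)$ | $1+\Theta\left(\dfrac{k}{m^2}\right)$ |
| FHGs | $1+\Theta\left(\dfrac{\min\{k,\sqrt m\}}{m}\right)$ | $1+\Theta\left(\dfrac1m\right)$ |

In ASHGs, a constant ratio under NOM thus requires a constant fraction of the population to be unknown, while $\Theta(\sqrt n)$ unknown agents are necessary and sufficient under RAT. In FHGs, both ratios tend to $1$ exactly when $m$ tends to infinity. Against informed agents, RAT is therefore never more expensive than NOM by more than a constant factor, and it can be much cheaper. The two-agent impossibility suggested the opposite.

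We also locate the point at which NOM becomes impossible. For $n\ge4$ and scores in $[-1,1]$, no deterministic $k$-NOM mechanism has a finite ratio if $m\le2$. If $m\ge3$, a polynomial-time $k$-NOM mechanism achieves ratio $O(n)$ in ASHGs and $2+O(1/m)$ in FHGs.

For duplex ASHGs, we show that the best deterministic $k$-NOM ratio is $\Theta(n/m)$ when $m\ge\max\{16,\sqrt n\}$. We then consider agents who aggregate outcomes by expectation. For a suitable product prior, Bayesian incentive compatibility already forces a loss of $\Omega(n)$. Hence the best ratio of a randomized SP mechanism is $\Theta(n)$.

Our NOM lower bounds rest on an induction in which a guarantee enjoyed by hostile agents spreads, one agent at a time, to agents whose cooperation is valuable. Our mechanisms let the unknown agents override a given algorithm when the override is cheap. The override device adapts the integer game of Maskin (1999) and the digit-reading rules of Hartman et al. (2025) and Eliaz and Gonen (2026). Planting best and worst cases is due to Archbold et al. (2024). What is new here is the tight analysis of the welfare cost.

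## 2 Notation and Preliminaries

### 2.1 Hedonic Games

Let $\mathcal N$ be a set of $n$ agents. Agent $i$ has a *type* $w_i=(w_{ij})_{j\ne i}$. Her utility for a coalition $C\ni i$ is $u_i(C)=\sum_{j\in C\setminus\{i\}}w_{ij}$ in ASHGs, and this sum divided by $|C|$ in FHGs. Unless stated otherwise, true and declared scores lie in $[-1,1]$.

Given declarations $\mathbf d=(d_1,\dots,d_n)$, the *weight* of the pair $\{i,j\}$ is $d_{ij}+d_{ji}$. In a partition $\pi$, a pair inside a coalition $C$ *contributes* its weight in ASHGs, and its weight divided by $|C|$ in FHGs. Separated pairs contribute $0$. The *social welfare* $\mathsf{SW}(\pi)$ is the sum of all contributions, which equals the sum of the declared utilities.

### 2.2 Informed Agents and Manipulability

A mechanism $\mathcal M$ maps declarations to partitions. Mechanisms are deterministic except in Section 6.3.

A *view* of agent $i$ consists of a set $K\subseteq\mathcal N\setminus\{i\}$ of $k$ *known* agents and their declarations $\mathbf d_K$. We write $T=K\cup\{i\}$ and $U=\mathcal N\setminus T$, so that $|U|=m$. For a fixed view, $u_i(d_i,\mathbf d_U)$ is the true utility of $i$ in $\mathcal M(d_i,\mathbf d_K,\mathbf d_U)$.

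**Definition 1.** A mechanism is *$k$-NOM* if, for every agent $i$, view, type $w_i$ and declaration $d_i$,
$$\sup_{\mathbf d_U}u_i(w_i,\mathbf d_U)\ge\sup_{\mathbf d_U}u_i(d_i,\mathbf d_U)\quad\text{and}\quad\inf_{\mathbf d_U}u_i(w_i,\mathbf d_U)\ge\inf_{\mathbf d_U}u_i(d_i,\mathbf d_U).$$

**Definition 2.** Given a view and a type $w_i$, a declaration $d_i$ is *safe* if $u_i(d_i,\mathbf d_U)\ge u_i(w_i,\mathbf d_U)$ for all $\mathbf d_U$. It is *profitable* if $u_i(d_i,\mathbf d_U)>u_i(w_i,\mathbf d_U)$ for some $\mathbf d_U$. A mechanism is *$k$-RAT* if no declaration is ever both safe and profitable.

A mechanism is $k$-RAT exactly when its RAT-degree exceeds $k$. Moreover, $k$-NOM implies $(k-1)$-NOM, as one sees by taking a further supremum or infimum over one known declaration.

### 2.3 Optimal and Approximate Solutions

Let $\mathsf{opt}$ be the maximum social welfare, and let $\mathsf{opt}_s$ be the maximum over the set $\Pi_s$ of partitions whose coalitions have size at most $s$. We write $\mathsf{opt}(S)$ and $\mathsf{opt}_s(S)$ for these quantities in the game restricted to $S\subseteq\mathcal N$.

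A mechanism has *ratio* $\rho\in[1,\infty)$ if $\mathsf{SW}(\mathcal M(\mathbf d))\ge\mathsf{opt}/\rho$ for every $\mathbf d$. In the lower bounds we write $\gamma=1-1/\rho$, so that $\gamma<1$ and $\gamma\le\rho-1$. If $\pi=\mathcal M(\mathbf d)$, then every partition $\pi'$ satisfies
$$\mathsf{SW}(\pi')-\mathsf{SW}(\pi)\le\gamma\,\mathsf{SW}(\pi').\tag{1}$$

**Observation 1.** *In any partition in $\Pi_s$, the pairs inside a set $S$ contribute at most $\mathsf{opt}_s(S)$ in total.*

Indeed, restricting the partition to $S$ and dissolving the coalitions of negative welfare does not decrease this contribution, in either class of games.

**Lemma 1.** *Let $2\le s\le n$. Then $\mathsf{opt}\le\frac{2n}{s-1}\mathsf{opt}_s$ in ASHGs, and $\mathsf{opt}\le\frac{s}{s-1}\mathsf{opt}_s$ in FHGs.*

*Proof.* Every coalition of an optimal partition has non-negative welfare. Split each one of size $c>s$ uniformly at random into $q=\lceil c/s\rceil$ parts of fixed sizes $c_1,\dots,c_q\in[1,s]$. Note that $q-1\le(c-1)/s$ and $q\le2n/s$.

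In FHGs, the expected fraction of its welfare that survives is $\sum_h\frac{c_h-1}{c-1}=\frac{c-q}{c-1}\ge1-\frac1s$. In ASHGs, it is $\sum_h\frac{c_h(c_h-1)}{c(c-1)}\ge\frac{c-q}{q(c-1)}\ge\frac{s-1}{2n}$, by convexity. ∎

## 3 Negative Results for RAT Mechanisms

**Theorem 2.** *Let $k,m\ge1$, and let $\mathcal M$ be $k$-RAT with ratio $\rho$. In ASHGs, $\rho\ge1+\frac{k}{36m^2}$. In FHGs with $k\ge2$, $\rho\ge1+\frac1{6m}$.*

*Proof.* In every case, the misreport of agent $i$ is $-1$ for everyone.

For ASHGs, let her true scores be $-1/6$ on $K$ and $0$ on $U$. Each known agent declares $1/2$ for $i$, a value $\beta$ for the other known agents, and $-1$ on $U$. If the coalition of $i$ contains $\ell$ known agents, her true utility is $-\ell/6$.

*ASHGs with $k\ge6m$.* Set $\beta=0$. Fix $\mathbf d_U$, and let $V=\mathsf{opt}(U)\le m^2$.

Under the misreport, moving $i$ to a singleton gains at least $\ell/2$ and yields welfare at most $V$. By (1), $\ell\le2\gamma m^2$.

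Under the truthful report, the outcome has welfare at most $V+m+\ell/3$, while $\mathsf{opt}\ge V+k/3$. Hence $\ell\ge(1-\gamma)k-3m-3\gamma m^2$.

The misreport cannot be strictly better for every $\mathbf d_U$, so $(1-\gamma)k\le3m+5\gamma m^2$. Multiplying by $\rho$ gives $k\le3m+8(\rho-1)m^2$. Thus $\rho-1\ge k/(16m^2)$.

*ASHGs with $k<6m$.* Set $\beta=1/4$. Suppose first that the misreport yields $\ell\ge1$ for some $\mathbf d_U$. Form the coalitions $\{i\}$ and $K$, and keep the agents of $U$ grouped as they are. This gains at least $\ell/2+\ell(k-\ell)/2\ge k/2$ and yields welfare at most $m^2+k^2/4\le10m^2$. By (1), $\gamma\ge k/(20m^2)$.

Otherwise, the misreport always gives $i$ her highest possible utility. It is then safe, so the truthful report must also always yield $\ell=0$. If the agents of $U$ declare $-1$ for everyone, the truthful outcome has welfare at most $k(k-1)/4$. The coalition $T$ has welfare $k(k-1)/4+k/3$. Therefore $\gamma\ge\frac4{3k+1}\ge\frac1k\ge\frac k{36m^2}$.

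*FHGs.* Two known agents $a,b$ declare $1$ for each other and for $i$. All other scores declared by known agents are $-1$. The true scores of $i$ are $-1/8$ for $a$ and $b$, and $0$ otherwise.

Under the misreport, $\{a,b\}$ is the only pair of positive weight that is not contained in $U$. Suppose that, for some $\mathbf d_U$, agent $i$ is placed with $a$ or $b$. By Observation 1, the welfare is then at most $\mathsf{opt}(U)+2/3$. Since welfare $\mathsf{opt}(U)+1\le m+1$ is achievable, (1) gives $\gamma\ge\frac1{3(m+1)}\ge\frac1{6m}$.

Otherwise the misreport is safe, and the truthful report must also always separate $i$ from $a$ and $b$. If the agents of $U$ declare $-1$ for everyone, the truthful outcome has welfare at most $1$, while $\{i,a,b\}$ has welfare $5/4$. Hence $\rho\ge5/4$. ∎

## 4 Negative Results for NOM Mechanisms

### 4.1 Spreading a Worst-Case Guarantee

Fix a set $T$ of $k+1$ agents and a subset $L\subseteq T$. We consider families of profiles of the following form:

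- the agents of $T\setminus L$ have fixed declarations;
- each agent of $L$ makes one of two declarations, called *mild* and *hostile*;
- the agents of $U=\mathcal N\setminus T$ declare arbitrarily.

Each coalition $D$ meeting $L$ has an *exposure* $e(D)$. For a fixed $\varepsilon>0$, every member of $D\cap L$ whose true type is mild has utility $-\varepsilon\,e(D)$.

**Lemma 2.** *Let $\mathcal M$ be $k$-NOM and let $\theta\ge0$. Suppose that every outcome of $\mathcal M$ on the family has the following property.*

**(P)** *If all coalitions containing a mild agent have exposure at most $\theta$, then so do all coalitions meeting $L$.*

*Then, in every outcome on the family, all coalitions meeting $L$ have exposure at most $\theta$.*

*Proof.* We use induction on the number of mild agents. If there are none, (P) gives the claim.

Otherwise, take any mild agent $i$, and let her know the declarations of $T\setminus\{i\}$. By the induction hypothesis, the hostile declaration gives her utility at least $-\varepsilon\theta$ for every $\mathbf d_U$. Since $\mathcal M$ is $k$-NOM, so does the truthful declaration. Thus all coalitions containing a mild agent have exposure at most $\theta$, and (P) completes the step. ∎

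**Theorem 3.** *Let $k,m\ge1$, and let $\mathcal M$ be $k$-NOM with ratio $\rho$. In ASHGs, $\rho\ge1+\frac{k^2}{18nm}$. In FHGs, $\rho\ge1+\frac{\min\{k,\sqrt m\}}{16m}$.*

*Proof.* Let $T=L\cup\{h\}$ with $|L|=k$, and fix $\varepsilon\in(0,1)$. Agent $h$ declares $1/2$ on $L$ and $-1$ on $U$. A mild agent declares $-\varepsilon$ for the other agents of $T$ and $0$ on $U$. A hostile agent declares $-1$ for everyone. If $t=|D\cap T|$, then the exposure of $D$ is $t-1$ in ASHGs and $(t-1)/|D|$ in FHGs.

Suppose that $D$ contains no mild agent. Then every pair inside $D\cap T$ has weight at most $-1/2$, and every pair between $D\cap T$ and $U$ has weight at most $0$. Split $D\cap T$ into singletons, and do the same with $D\cap U$ if its own welfare is negative. In both classes of games, the welfare increases by at least
$$t\,e(D)/4.\tag{2}$$

*ASHGs.* We claim that every integer $s\ge0$ satisfies
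$$(s+1)^2\ge4\gamma m(m+2s)\quad\Longrightarrow\quad\rho s\ge k.\tag{3}$$

Assume the premise. Suppose that (P) fails for $\theta=s$ at a coalition $D$, which then contains no mild agent. Let $\pi'$ be obtained by splitting $D$ as above. Since $t\ge s+2$, the gain (2) exceeds $(s+1)^2/4$.

Only three kinds of pairs can contribute positively to $\pi'$. Pairs inside $U$ contribute at most $m(m-1)$. Pairs between $U$ and mild agents contribute at most $m(s+1)$. Pairs between $h$ and mild agents contribute at most $s/2$. So $\mathsf{SW}(\pi')\le m(m+2s)$, which contradicts (1). Hence Lemma 2 applies with $\theta=s$.

Now let all agents of $L$ be mild, and let the agents of $U$ declare $-1$ for everyone. The outcome has welfare at most $s/2$, while the coalition $T$ has welfare $k/2-\varepsilon k^2$. Letting $\varepsilon\to0$ proves (3).

The premise of (3) always holds for $s=9m$, so $\rho\ge k/(9m)$. If $k\ge18m$, this is at least $1+k/(18m)$, which suffices. If $k<18m$, apply (3) with $s=\lfloor k/2\rfloor$. Either $\rho\ge2$, or the premise fails and $\gamma>k^2/(16mn)$. Both alternatives suffice, since in this case $k^2/(18mn)<1$.

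*FHGs.* Let $z=4\gamma(m+1)$ and $\theta=z/(1+z)$. Suppose that (P) fails at $D$. Then $(t-1)/t\ge e(D)>\theta$, so $t>1+z$. The gain (2) therefore exceeds $z/4=\gamma(m+1)$. However, only $h$ and the agents of $U$ can have positive declared utility, so every partition has welfare at most $m+1$. This contradicts (1), and Lemma 2 applies.

Again let all agents of $L$ be mild, and let the agents of $U$ declare $-1$ for everyone. The outcome has welfare at most $\theta/2$, while $T$ has welfare $(k/2-\varepsilon k^2)/(k+1)$. Letting $\varepsilon\to0$ gives $(1-\gamma)\frac k{k+1}\le\frac z{1+z}$, that is,
$$\gamma\ge\frac{k-z}{k(1+z)}.$$
If $z\ge k/2$, then $\gamma\ge\frac k{8(m+1)}$ by the definition of $z$. Otherwise $2\gamma+8\gamma^2(m+1)>1$, which forces $\gamma\ge\frac1{4\sqrt{m+1}}$. The stated bound follows in both cases. ∎

### 4.2 Two Unknown Agents Are Not Enough

**Proposition 1.** *If $n\ge4$ and $m\le2$, then no $k$-NOM mechanism has a finite ratio, in either ASHGs or FHGs.*

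*Proof.* Since $k$-NOM implies $(k-1)$-NOM, we may assume $m=2$. Let $U=\{a,b\}$ and $j\in K$. Agent $j$ declares $-1/2$ for $i$, and all other scores declared by known agents are $-1$. The type of $i$ is $w_{ia}=-1/4$, $w_{ib}=w_{ij}=1/2$, and $0$ otherwise.

Suppose that $i$ is truthful, that $d_{ai}=1$, and that all other scores declared by $a$ and $b$ are $-1$. The only coalition of positive welfare is $\{i,a\}$. A mechanism with finite ratio must form it, so the truthful worst case is negative.

Suppose instead that $i$ declares $1$ for $j$ and $-1$ for everyone else. For every $\mathbf d_U$ we have $\mathsf{opt}>0$, and only $\{i,j\}$ and $\{a,b\}$ can have positive weight. The true utility of $i$ is negative only if her coalition contains $a$ but neither $b$ nor $j$. Such an outcome separates both pairs, so the mechanism cannot return it. Hence the misreport improves her worst case. ∎

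**Remark 1.** Ferraioli et al. (2025) state that scale-independent mechanisms are NOM also for bounded scores. This statement needs a restriction, and we do not use it. Indeed, for $n=2$ and scores in $[-1,1]$, no NOM mechanism has a finite ratio. Such a mechanism would join the agents when $d_{12}+d_{21}>0$ and separate them when the sum is negative. If it separates them at $(d_{12},d_{21})=(-1,1)$, then agent 1 of type $-1/2$ improves her worst case by declaring $-1$. If it joins them there, then agent 2 of type $1/2$ does so by declaring $1$.

## 5 Approximate RAT and NOM Mechanisms

### 5.1 Overriding an Algorithm

An *instruction* is a tuple $(i,j,q,\pi^-,\pi^+)$ consisting of two distinct agents, a rational number and two partitions. At a profile $\mathbf d$, it proposes $\pi^-$ if $d_{ij}\le q$, and $\pi^+$ otherwise. Fix an efficiently decodable, prefix-free binary encoding of instructions.

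A number whose fractional part has a finite binary expansion $0.b_1\dots b_\ell1$ *carries* an instruction if the string $b_\ell\dots b_1$ begins with its encoding. The *proposal* at $\mathbf d$ is made by the instruction in the declared score with the longest expansion, among the scores that carry one. Ties are broken in a fixed order. If no score carries an instruction, there is no proposal.

**Lemma 3.** *Fix a view of $i$ with $m\ge1$, a profile $\mathbf d_U$, declarations $d_i\ne d_i'$, and partitions $\pi,\pi'$. After an arbitrarily small change of $\mathbf d_U$, the proposal is $\pi$ when $i$ declares $d_i$, and $\pi'$ when she declares $d_i'$.*

*Proof.* Choose $j$ with $d_{ij}\ne d'_{ij}$, and a rational $q$ strictly between these values. This gives an instruction with the required behavior. Every non-degenerate interval contains numbers that carry it and have arbitrarily long expansions. Replace one score in $\mathbf d_U$ by such a number, with an expansion longer than every other finite expansion in the two profiles. ∎

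**Mechanism $\mathcal M_1$.** The parameters are a number $\lambda>1$, a size $s$, a set $\mathcal R(\mathbf d)\subseteq\Pi_s$ of admissible partitions for each $\mathbf d$, and an algorithm $A$ with $A(\mathbf d)\in\mathcal R(\mathbf d)$. If there is a proposal $\pi\in\mathcal R(\mathbf d)$ with $\lambda\,\mathsf{SW}(\pi)\ge\mathsf{SW}(A(\mathbf d))$, return $\pi$. Otherwise return $A(\mathbf d)$.

Unless stated otherwise, $\mathcal R(\mathbf d)=\Pi_s$. If $A$ has ratio $\alpha$, then $\mathcal M_1$ has ratio $\lambda\alpha$. We call $\pi$ *affordable* if $\lambda\,\mathsf{SW}(\pi)>\mathsf{opt}_s$. An admissible and affordable proposal is always accepted, and affordability is preserved by small changes of the profile.

The next lemma bounds the cost of imposing a coalition. Its profile is a variant of the octopus profiles of Flammini et al. (2025).

Fix a view of $i$, her declaration, a size $s\ge2$, and a coalition $C\ni i$ with $|C|\le s$. Let $c=|C\cap T|$. Divide $U\setminus C$ into blocks of size $s$, with at most one smaller block. Let $\pi_C$ consist of $C$, these blocks, and a partition of $T\setminus C$ attaining $\mathsf{opt}_s(T\setminus C)$. Each agent of $U$ declares $1$ for the members of her coalition in $\pi_C$, and $-1$ for everyone else.

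**Lemma 4.** *At this profile, let $B$ be the number of ordered pairs of distinct agents of $U$ that are together in $\pi_C$. In ASHGs,*
$$\mathsf{SW}(\pi_C)\ge B-c(c-1),\qquad\mathsf{opt}_s-\mathsf{SW}(\pi_C)\le3c\min\{s-1,k\}.$$
*In FHGs,*
$$\mathsf{SW}(\pi_C)\ge m-\frac ms-c-2,\qquad\mathsf{opt}_s-\mathsf{SW}(\pi_C)\le\frac ms+3c+2.$$

*Proof.* A pair meeting $U$ has non-negative weight if it is together in $\pi_C$, and non-positive weight otherwise.

In ASHGs, $\pi_C$ therefore maximizes the contribution of the pairs meeting $U$, which is at least $B$. Over $\Pi_s$, it also maximizes the contribution of the pairs inside $T\setminus C$, which is non-negative. The remaining pairs lie inside $T$ and meet $C$. They contribute at least $-c(c-1)$ to $\pi_C$, and at most $2c\min\{s-1,k\}$ to any partition in $\Pi_s$. Since $c-1\le\min\{s-1,k\}$, both bounds follow.

In FHGs, let $V=\mathsf{opt}_s(T\setminus C)\ge0$, and consider any partition in $\Pi_s$. The pairs inside $T\setminus C$ contribute at most $V$, those inside $U$ at most $m$, and those meeting $C\cap T$ at most $2c$. All other pairs have non-positive weight. Hence $\mathsf{opt}_s\le V+m+2c$.

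Let $p=|C\cap U|$. The welfare of $C$ is at least $\frac{p(p-1)-c(c-1)}{p+c}\ge p-c-1$. A block of size $b$ has welfare $b-1$, so the blocks together have welfare at least $m-p-m/s-1$. Thus $\mathsf{SW}(\pi_C)\ge V+m-m/s-c-2$, and both bounds follow. ∎

### 5.2 RAT Mechanisms

**Theorem 4.** *Let $k\ge0$ and $m\ge3$. Any algorithm with ratio $\alpha$ can be turned, with polynomial overhead, into a $k$-RAT mechanism with ratio $\lambda\alpha$. Here $\lambda=1+27(k+1)/m^2$ in ASHGs and $\lambda=1+30/m$ in FHGs.*

*Proof.* Use $\mathcal M_1$ with $s=n$. Fix a view, a type $w_i$ and a misreport $d_i\ne w_i$. If $w_i=0$, no misreport is profitable. Otherwise choose $j$ with $w_{ij}\ne0$, and let $C=\{i,j\}$. Neither $\pi_C$ nor the profile $\mathbf d_U$ of Lemma 4 depends on the declaration of $i$. Let $\pi_C'$ be obtained from $\pi_C$ by splitting $C$.

We show that both partitions are affordable, whatever $i$ declares. If $j\in U$, there is one block, of size $m-1$, and $C$ has non-negative weight. If $j\in K$, there is one block, of size $m$, and $C$ has weight at least $-2$. So both partitions have welfare at least $(m-1)(m-2)\ge2m^2/9$ in ASHGs, and at least $m-2\ge m/3$ in FHGs.

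Splitting $C$ loses at most $2$ in ASHGs and at most $1$ in FHGs. By Lemma 4, both partitions fall short of $\mathsf{opt}$ by at most $6k+2$ in ASHGs, and by less than $10$ in FHGs. Hence both are affordable.

Agent $i$ strictly prefers one of the two partitions. By Lemma 3, some $\mathbf d_U$ gives her that one under $w_i$ and the other one under $d_i$. So $d_i$ is not safe. ∎

In particular, the two-agent impossibility for RAT does not extend to $n\ge4$.

### 5.3 NOM Mechanisms

**Theorem 5.** *The following statements hold.*

1. *If $m\ge16$ and $1\le k\le m/4$, any algorithm with ratio $\alpha$ can be turned, with polynomial overhead, into a $k$-NOM mechanism with ratio $\lambda\alpha$. Here $\lambda=1+49k^2/m^2$ in ASHGs and $\lambda=1+19k/m$ in FHGs.*
2. *If $m\ge16$, ASHGs admit a $k$-NOM mechanism with ratio $O(n/m)$.*
3. *If $m\ge100$, FHGs admit a $k$-NOM mechanism with ratio $1+O(1/\sqrt m)$.*

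*Proof.* We use $\mathcal M_1$, and choose its parameters so that $\pi_C$ is affordable for every $C\ni i$ with $|C|\le s$. By Lemma 3, the coalitions that $i$ can receive are then exactly those of size at most $s$, whatever her view and declaration. Her best and worst cases do not depend on her declaration, so the mechanism is $k$-NOM. For $k=0$, this sufficient condition is due to Ferraioli et al. (2025).

*Statement 1.* Take $s=n$, and note that $c\le k+1\le2k$. In ASHGs, $U$ meets at most two coalitions of $\pi_C$, so $B\ge m^2/2-m\ge m^2/4$. Lemma 4 gives welfare at least $m^2/4-2k^2\ge m^2/8$ and loss at most $6k^2$. In FHGs, it gives welfare at least $m-k-4\ge m/2$ and loss at most $3k+6\le9k$. The stated values of $\lambda$ suffice.

*Statement 2.* Take $s=\lfloor m/8\rfloor$ and $\lambda=2$, and let $A$ attain $\mathsf{opt}_s$. There are at least seven full blocks. Lemma 4 gives welfare at least $6s(s-1)$ and loss at most $3s(s-1)$, so $\pi_C$ is affordable. By Lemma 1, the ratio is at most $4n/(s-1)=O(n/m)$.

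*Statement 3.* Take $s=\lceil\sqrt m\rceil$ and $\lambda=1+11/\sqrt m$, and let $A$ attain $\mathsf{opt}_s$. Lemma 4 gives welfare at least $m-2\sqrt m-3\ge m/2$ and loss at most $4\sqrt m+5\le5\sqrt m$, so $\pi_C$ is affordable. By Lemma 1, the ratio is at most $\lambda s/(s-1)=1+O(1/\sqrt m)$. ∎

For small $m$, we start from a maximum-weight matching. It has ratio $n$ in ASHGs and $2$ in FHGs (Ferraioli et al., 2025).

**Theorem 6.** *For every $m\ge3$, there is a polynomial-time $k$-NOM mechanism with ratio $(1+25/m)\,n$ in ASHGs and $2+50/m$ in FHGs.*

*Proof.* Use $\mathcal M_1$ with $s=2$ and $\lambda=1+25/m$. Let $A$ return a maximum-weight matching that uses only pairs of positive weight. A partition in $\Pi_2$ is admissible if each of its pairs $\{a,b\}$ satisfies $\max\{d_{ab},d_{ba}\}>0$. Admissibility is preserved by small changes of the profile.

Fix a view of $i$. Let $\mathcal C(d_i)$ consist of $\{i\}$, all pairs $\{i,j\}$ with $j\in U$, and all pairs $\{i,j\}$ with $j\in K$ and $\max\{d_{ij},d_{ji}\}>0$. When she declares $d_i$, agent $i$ can only receive a coalition in $\mathcal C(d_i)$.

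Conversely, take $C\in\mathcal C(d_i)$, and build $\pi_C$ using $A$ on $T\setminus C$. This partition is admissible. In ASHGs, the welfare of $C$ is at least $-1$, so
$$\mathsf{SW}(\pi_C)\ge2\left\lfloor\frac{m-1}2\right\rfloor-1\ge\frac m4.$$
By Lemma 4, the loss is at most $6$, so $\pi_C$ is affordable. The same holds in FHGs, where every welfare value on $\Pi_2$ is halved. By Lemma 3, agent $i$ can receive every coalition in $\mathcal C(d_i)$.

The family $\mathcal C(w_i)$ contains $\{i\}$ and every pair of positive true utility, so no misreport improves the best case. Every family $\mathcal C(d_i)$ contains $\{i\}$ and every member of $\mathcal C(w_i)$ of negative true utility, so no misreport improves the worst case. ∎

Unless P = NP, no polynomial-time algorithm for ASHGs has ratio $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ (Flammini et al., 2022). The ratio for ASHGs in Theorem 6 is therefore essentially the best possible in polynomial time.

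*Proof of Theorem 1.* The lower bounds are Theorems 2 and 3. The upper bounds for RAT follow from Theorem 4 with $\alpha=1$.

Consider NOM in ASHGs. If $m<16$, then $k^2/(nm)=\Omega(n)$, and Theorem 6 suffices. If $m\ge16$ and $k\le m/4$, then $n\le2m$, and Theorem 5(1) suffices. If $m\ge16$ and $k>m/4$, then $n\le6k$, so $n/m\le36k^2/(nm)$, and Theorem 5(2) suffices.

For NOM in FHGs, use Theorem 6 if $m<100$. Otherwise use Theorem 5(1) when $k\le\sqrt m$, and Theorem 5(3) when $k>\sqrt m$. ∎

## 6 Informed and Bayesian Agents in Discrete Settings

We now consider ASHGs in which true and declared scores lie in $\{-1,0,1\}$. Small scores and long binary expansions are no longer available, so both the lower bounds and the mechanisms need new constructions.

### 6.1 Preliminary Results

Both lower bounds use a set $L$ and $g$ further disjoint *groups* of agents. A group member declares $1$ on $L$, $-1$ on her own group, and $0$ on the other groups. An agent of $L$ is *mild* if she declares $-1$ on $L$ and $0$ elsewhere. She is *hostile* if she declares $-1$ for everyone.

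**Lemma 5.** *A coalition consisting of $\ell$ agents of $L$, of which $a$ are mild, and of some group members has welfare at most*
$$ga+\tfrac g4\,a(a-1)-\ell(\ell-1).$$
*A coalition consisting of $a$ mild agents and $\lceil a/2\rceil$ members of each group has welfare at least $\frac g4a(a+1)-a(a-1)$.*

*Proof.* The pairs inside $L$ contribute $-\ell(\ell-1)$. A group with $x$ members in the coalition contributes
$$ax-x(x-1)=a+(x-1)(a-x)=x(a+1-x).$$
This is at most $0$ if $a=0$, and at most $a+(a-1)^2/4\le a+a(a-1)/4$ if $a\ge1$. For $x=\lceil a/2\rceil$, it is at least $a(a+1)/4$. ∎

### 6.2 Informed Agents

**Theorem 7.** *In duplex ASHGs, every $k$-NOM mechanism has ratio $\Omega\big(n/(m+\sqrt n)\big)$. If $m\ge16$, some $k$-NOM mechanism has ratio $O(n/m)$. Hence the best ratio is $\Theta(n/m)$ whenever $m\ge\max\{16,\sqrt n\}$.*

*Proof of the lower bound.* Let $r=\lfloor n/10\rfloor$ and $q=m+\lceil\sqrt n\rceil$. We show that $\rho\ge r/(7q)$. This is trivial if $q>n/4$, so assume $q\le n/4$.

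The set $T$ then has room for a set $L$ of size $r$, four groups of size $r$, and $q$ further agents, called *supporters*, who declare $1$ on $L$. All agents of $T\setminus L$ declare $-1$ on $U$, and their unspecified scores are $0$. The exposure is $e(D)=|D\cap L|-1$, with $\varepsilon=1$.

Consider a partition in which each coalition has at most $3q$ mild agents. By Lemma 5 with $g=4$, the pairs within $L$ and the groups contribute at most $4r$. The pairs joining mild agents to supporters or to $U$ contribute at most $3q(q+m)$. The pairs inside $U$ contribute at most $m^2$, and no other pair has positive weight. Since $m^2+4r\le q^2$, the welfare is at most $7q^2$.

Suppose that (P) fails for $\theta=3q-1$. Then some coalition contains more than $3q$ agents of $L$, all hostile. Splitting them off into singletons gains more than $9q^2$ and yields welfare at most $7q^2$. The outcome thus had negative welfare, which is impossible.

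By Lemma 2, every outcome on the family has welfare at most $7q^2$. When all agents of $L$ are mild, join them with all supporters and with $\lceil r/2\rceil$ members of each group. By Lemma 5, this coalition has welfare at least $rq$. Hence $\rho\ge r/(7q)$. ∎

**Mechanism $\mathcal M_2$.** Let $s=\lfloor m/8\rfloor$. Let $C(\mathbf d)$ be the set of agents who receive the score $0$ from an odd number of other agents. If $1\le|C(\mathbf d)|\le s$, let $\pi$ be a best partition in $\Pi_s$ containing $C(\mathbf d)$, and return it if $\mathsf{SW}(\pi)\ge\mathsf{opt}_s/2$. In all other cases, return a partition in $\Pi_s$ attaining $\mathsf{opt}_s$.

*Proof of the upper bound.* By Lemma 1, $\mathcal M_2$ has ratio $4n/(s-1)=O(n/m)$. It suffices to show that agent $i$ can receive any coalition $C\ni i$ of size at most $s$, whatever her view and declaration.

Since $|U\setminus C|\ge7s$, we can choose in $U\setminus C$ four disjoint blocks of size $s$ and two further agents $a,b$. The members of each block declare $1$ for each other, and all other scores in $\mathbf d_U$ are initially $-1$. By changing some of her scores to $0$, agent $a$ sets the parity of every agent except herself. Agent $b$ sets the parity of $a$. In this way we obtain $C(\mathbf d)=C$.

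Let $\sigma=s(s-1)$ and $V=\mathsf{opt}_s(\mathcal N\setminus C)$. The blocks give $V\ge4\sigma$. Moreover, $\mathsf{SW}(\pi)\ge V-\sigma$ and $\mathsf{opt}_s\le V+2\sigma\le2(V-\sigma)$. So the mechanism returns $\pi$. ∎

### 6.3 Bayesian Agents and Randomized Strategyproofness

We finally allow randomized mechanisms, whose ratio is defined through the expected social welfare. Given a product distribution over types, a mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting maximizes each agent's expected utility when the others are truthful. A mechanism that is SP in expectation is BIC for every product distribution.

**Theorem 8.** *Consider duplex ASHGs with $n\ge10$, and let $r=\lfloor n/10\rfloor$. There is a product distribution under which $\mathbb E[\mathsf{opt}]\ge r^2$, while every BIC mechanism has expected welfare at most $8r$. Moreover, the best ratio of a randomized mechanism that is SP in expectation lies between $r/8$ and $n$.*

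*Proof.* Take $|L|=2r$ and eight groups of size $r$. All unspecified scores are $0$. Each agent of $L$ is independently mild or hostile, with probability $1/2$ each.

If $a$ agents are mild, then Lemma 5 gives $\mathsf{opt}\ge2a(a+1)-a(a-1)\ge a^2$. Hence $\mathbb E[\mathsf{opt}]\ge(\mathbb E[a])^2=r^2$.

For $i\in L$, let $y_i$ be the number of other agents of $L$ in her coalition. By Lemma 5, a coalition with $\ell$ agents of $L$, of which $a$ are mild, has welfare at most $8a+2a(\ell-1)-\ell(\ell-1)$. Summing over coalitions, every partition satisfies
$$\mathsf{SW}\le\sum_{i\text{ mild}}(8+y_i)-\sum_{i\text{ hostile}}y_i.\tag{4}$$

A mild agent has utility $-y_i$, and she may declare the hostile type. By independence, BIC implies
$$\mathbb E[y_i\mid i\text{ mild}]\le\mathbb E[y_i\mid i\text{ hostile}].$$
Taking expectations in (4) gives $\mathbb E[\mathsf{SW}]\le4|L|=8r$. A mechanism that is SP in expectation and has ratio $\rho$ therefore satisfies $r^2\le8r\rho$.

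The upper bound is elementary, and we claim no novelty for it. Partition the set of all pairs into at most $n$ matchings, choose one uniformly at random, and form its pairs of positive weight. The expected welfare is at least $\mathsf{opt}/n$. A truthful agent who dislikes her designated partner stays alone. One who likes her partner is matched whenever any declaration would match her, and a neutral agent is indifferent. So the mechanism is SP for each random choice. ∎

## 7 Conclusions and Future Work

For bounded scores, $k\ge2$ and $m\ge3$, we determined up to constant factors how the welfare cost of deterministic NOM and RAT mechanisms grows with the knowledge of the agents. We also showed that, in duplex ASHGs, neither randomization nor Bayesian incentives remove the linear cost of truthfulness.

Several questions remain. For duplex scores and $m<\sqrt n$, our bounds for $k$-NOM do not match. Our lower bounds for informed agents concern deterministic mechanisms, and randomization may change those trade-offs. Theorem 8 does not determine the best ratio of deterministic SP mechanisms. Finally, $\mathcal M_1$ and $\mathcal M_2$ read digits or parities of the declarations. The lower bounds apply to all deterministic mechanisms, but it would be useful to know whether anonymous or monotone mechanisms can match them.
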